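# Undercutting the multivariate Kyle price: Nonlinear is cheaper

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the linear equilibrium price of the one-period Gaussian Kyle model with $n$ assets is the cheapest way for a market maker to break even. The market maker commits to a possibly nonlinear pricing rule, the insider responds optimally, and the cost is the expected loss of the noise trader. Kyle's rule is the cheapest when $n=1$, and among affine rules. For $n\ge2$, cubic rules that break even on every asset have arbitrarily small cost. We then consider rules that allow no profitable round trip. For all nondegenerate covariances, arbitrarily small perturbations undercut Kyle's rule when $n\ge5$, while for $n\le4$ it is strictly optimal to second order along each smooth perturbation in an explicit class. When the eigenvalues of the response matrix stay within a bounded ratio, we prove that the lowest cost in this class is of order $1/\sqrt n$ times the Kyle cost.

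## 1 Introduction

Liquidity is paid for by uninformed traders, whose losses finance the gains of informed ones. In Kyle's model [1] this transfer is fixed by requiring efficient prices, and efficiency is justified by competition between market makers. García del Molino, Mastromatteo, Benzaquen and Bouchaud [2], building on [3], proved that the multi-asset model has a unique linear equilibrium. They also noticed a gap in the justification. With one asset, breaking even determines the impact coefficient. With several, many impact matrices break even, even asset by asset, and it is unclear why competition should single out the efficient one [2, §3.3].

If market makers compete by announcing their prices in advance, customers should go to the cheapest one who can stay in business. Is that the one who quotes Kyle's price? If not, how much cheaper can liquidity be? We find that the answer depends on the number of assets.

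The closest earlier results concern one asset. When the insider observes the noise trades, Rochet and Vila [4] characterise the equilibrium as the minimiser of her expected gains; see also [5]. For Kyle's original model, Monteiro and Tourky [6] recently proved uniqueness of equilibrium. One step of their proof shows, with little change, that Kyle's price is the cheapest for $n=1$. We include this as a benchmark and do not claim it as new. Commitment by the insider is studied in [7], and competition in price schedules for a single asset in [8]. Related gains from pooling appear in other settings: across trade sizes [9], in basket securities [10], across linked decisions [11], and in multi-good market making [12]. We know of no earlier treatment of the present problem with several assets.

Section 2 sets up the problem and Section 3 states the results. Section 4 explains the mechanism and works out the case of identical assets. Section 5 discusses implications. The longer proofs are in the appendices.

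Throughout, $|\cdot|$ is the Euclidean norm, $\Delta$ is the Laplacian, and SPD means symmetric positive definite.

## 2 The Kyle Model with Posted Prices

### 2.1 The Model

The agents are an informed trader (IT), a noise trader (NT) and a market maker (MM). Prices are measured from their prior mean.

1. The MM announces a map $P:\mathbb R^n\to\mathbb R^n$.
2. The IT observes the fundamental price $v\sim\mathcal N(0,\Sigma)$ and submits an order $x$. The NT submits an independent order $u\sim\mathcal N(0,\Omega)$, which the IT does not see. Both covariances are SPD.
3. The imbalance $y=x+u$ is cleared at the price $p=P(y)$.

The expected price, the IT's best profit and the NT's expected loss are
$$\bar P(x)=\mathbb E\,P(x+u),\qquad \pi(v)=\sup_x\,x\cdot(v-\bar P(x)),\qquad \ell(x)=\mathbb E[u\cdot P(x+u)].$$

**Definition 1 (Pricing rule).** A *rule* is a Borel map $P$ such that $\mathbb E|P(x+u)|<\infty$ for all $x$, the supremum is attained at some $X(v)$ for almost every $v$, and $\pi(v)$ and $\ell(X(v))$ are integrable. We set
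$$G=\mathbb E\,\pi(v),\qquad L=\mathbb E\,\ell(X(v)),$$
and call $L$ the *cost*. The MM earns $L-G$. The rule is *viable* if $L\ge G$, and *breaks even* if $L=G$.

Up to a Gaussian factor, $\bar P$ is an everywhere convergent Laplace transform. It is therefore smooth, it determines $P$ almost everywhere, and
$$\ell(x)=\operatorname{tr}(\Omega\,\nabla\bar P(x)).\tag{1}$$
The function $\pi$ is convex, finite and nonnegative, and $X(v)$ is a subgradient. Hence $X=\nabla\pi$ almost everywhere, and ties play no role. Moreover $\pi(v)>0$ unless $v=\bar P(0)$, so $G>0$.

### 2.2 Normal form

Kyle's rule is $P(y)=\Lambda y$, where $\Lambda$ is the unique SPD solution of $\Lambda\Omega\Lambda=\Sigma/4$ [2]. Let $d_1,\dots,d_n$ be the square roots of the eigenvalues of $\Sigma\Omega$. Kyle's rule breaks even at the cost
$$L_K=\tfrac12\sum_i d_i .$$
We put $\kappa=d_{\max}/d_{\min}$. A rule *undercuts* Kyle's if it is viable and $L<L_K$.

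Multiplying orders by an invertible matrix $F$ and prices by $F^{-\top}$ changes no payoff. A suitable $F$ gives the *normal form*
$$\Omega=I,\qquad v=Dz,\qquad z\sim\mathcal N(0,I),\qquad D=\operatorname{diag}(d_i),\qquad \Lambda=D/2 .$$
All proofs use it, except that of Theorem 1.

### 2.3 Price manipulation

Suppose that each of a sequence of trades is executed at the price quoted for the resulting imbalance.

**Definition 2.** A rule is *manipulation-free* if no round trip is profitable:
$$\sum_{j=1}^k P(y_j)\cdot(y_j-y_{j-1})\ge0\qquad\text{whenever } y_k=y_0 .$$

This is cyclical monotonicity. By Rockafellar's theorem [13, Thm. 24.8], it holds if and only if there is a convex $\Psi$ with $P(y)\in\partial\Psi(y)$ for all $y$. Averaging the subgradient inequality then gives $\bar P=\nabla\psi$, where $\psi(x)=\mathbb E\,\Psi(x+u)$ is convex. For linear rules we recover the requirement, stressed in [2], that the impact matrix be symmetric and positive semidefinite.

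The next lemma lets the MM hand any surplus back to the traders.

**Lemma 1 (Dilation).** For $0<t\le1$, the rule $P_t(y)=\mathbb E\,P(ty+\sqrt{1-t^2}\,u)$ has gain $G/t$ and cost $tL$. It is manipulation-free if $P$ is. In particular, a viable rule can be turned into a break-even rule of cost $\sqrt{GL}$.

*Proof.* We have $\bar P_t(x)=\bar P(tx)$. The optimal order becomes $X/t$ and the profit becomes $\pi/t$. By (1), the NT's loss is multiplied by $t$. The cost of a round trip for $P_t$ is $1/t$ times an average of costs of round trips for $P$. For the last claim take $t=\sqrt{G/L}$. ∎

## 3 Cheapest rules

### 3.1 Two benchmarks

**Proposition 1 (Affine rules).** A viable rule $P(y)=\mu+\Lambda' y$ has $L\ge L_K$. Equality holds only if $\mu=0$ and the symmetric part of $\Lambda'$ is $\Lambda$.

*Proof.* The symmetric part $S$ must be positive definite for $G$ to be finite. Then $L=\operatorname{tr}S$ and $G=\frac14\operatorname{tr}(S^{-1}D^2)+\frac14\mu^\top S^{-1}\mu$. Hence
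$$2L\ge G+L=2L_K+\big\|S^{1/2}-\tfrac12S^{-1/2}D\big\|_F^2+\tfrac14\mu^\top S^{-1}\mu .\qquad∎$$

Thus Kyle's is the unique cheapest viable affine rule with a symmetric impact matrix. With one asset, nonlinear rules do not help either.

**Proposition 2 (One asset, after [6]).** If $n=1$, every viable rule has $L\ge L_K$, with equality only if it is Kyle's rule almost everywhere.

### 3.2 Unrestricted rules

The conclusion fails completely once there is a second asset.

**Theorem 1 (Two assets).** Let $n\ge2$. For all SPD $\Sigma,\Omega$ and every $\varepsilon>0$, there is a polynomial rule of degree at most three with $L<\varepsilon$ that breaks even on each asset:
$$\mathbb E[(p_i-v_i)y_i]=0,\qquad i=1,\dots,n .$$

Proposition 2 and Theorem 1 are proved in Appendix A. By Theorem 3 below, these rules can be manipulated when $\varepsilon$ is small. We now exclude that possibility.

### 3.3 Manipulation-free rules

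There is a critical number of assets, and it does not depend on the covariances.

**Theorem 2 (Five assets).** Let $\Sigma,\Omega$ be SPD.

(a) Let $n\ge5$. For every $\delta>0$ there is a smooth, manipulation-free, break-even rule with $L<L_K$, such that $P(0)=0$ and $P(y)-\Lambda y$ is $\delta$-Lipschitz.

(b) Let $n\le4$. Let $\eta$ be a nonconstant sum of a polynomial of degree at most two and a smooth compactly supported function. Then $P(y)=\Lambda y+\varepsilon\nabla\eta(y)$ is a manipulation-free rule for small $\varepsilon$, and
$$G+L=2L_K+J\varepsilon^2+O(\varepsilon^3)\qquad\text{with } J>0 .$$
In particular, it does not undercut Kyle's rule for $|\varepsilon|$ below a threshold depending on $\eta$.

Our main result measures how much can be gained globally. Let $L^\star$ be the infimum of the cost over viable manipulation-free rules. By Lemma 1, it is also the infimum over those that break even.

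**Theorem 3 (The lowest cost).** For all $n$ and all SPD $\Sigma,\Omega$,
$$\frac{L_K}{15\sqrt{n+2}+\log\kappa}\;\le\;L^\star\;\le\;\mathbb E\sqrt{v^\top\Omega v}\;\le\;\sqrt{\operatorname{tr}(\Sigma\Omega)} .$$
In particular, $L^\star$ is of order $L_K/\sqrt n$ when $\kappa$ is bounded.

The last sentence follows from $\sqrt{\operatorname{tr}(\Sigma\Omega)}\le2\kappa L_K/\sqrt n$. Since $L_K=\frac12\operatorname{tr}\sqrt{\Sigma\Omega}$, going from Kyle's cost to the upper bound exchanges the trace and the square root. Theorems 2 and 3 are proved in Appendices B and C.

## 4 Interpretation

### 4.1 One direction against all directions

Take a manipulation-free rule in normal form. Let $q=\bar P(X)$ be the expected price, and let $H=\nabla^2\psi(X)\succeq0$ be the local impact matrix. The IT's first-order condition and (1) give
$$v-q=HX,\qquad \pi=X^\top HX,\qquad \ell=\operatorname{tr}H .\tag{2}$$
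Since $H^2\preceq(\operatorname{tr}H)H$, it follows that
$$|v-q|^2\le\pi\,\ell .\tag{3}$$

The IT is held back by the impact along her own trade, while the NT pays for the impact in all directions. A linear rule cannot adapt to the direction that the IT chooses, so the NT pays $n$ times. A nonlinear rule can make $H$ nearly rank one wherever the IT trades.

This is how the upper bound of Theorem 3 is reached. The expected price stays close to zero while $x$ is inside a ball, and rises steeply at its boundary. The IT trades up to the boundary, and the NT pays only for the radial slope there.

### 4.2 Identical assets

Let $\Sigma=\Omega=I$, so that $L_K=n/2$.

**Example 1.** Theorem 3 gives
$$\frac{n}{30\sqrt{n+2}}\le L^\star\le\mathbb E|z|<\sqrt n .$$
For $n=4$ we have $\mathbb E|z|=\frac34\sqrt{2\pi}\approx1.88<2$. Kyle's rule is then stable in the sense of Theorem 2(b), and yet it can be undercut.

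Call a rule *isotropic* if $P(Oy)=OP(y)$ for all orthogonal $O$. In this class the global threshold can be found exactly.

**Proposition 3 (Isotropic rules).** For identical assets, Kyle's rule minimises the cost among viable, isotropic, manipulation-free rules if and only if $n\le3$.

The rules used for the upper bound in Theorem 3 produce prices of infinite variance. Heavy tails are not needed to make the cost per asset small, as the following family shows.

**Proposition 4 (Power laws).** For identical assets and a fixed $\beta\ge1/5$, consider the manipulation-free rules
$$P(y)=c\,(|y|/\sqrt n)^{\beta-1}y .$$
For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, the rule is viable and both $G/n$ and $L/n$ are within $\varepsilon$ of
$$\frac1{\beta^{1/4}+\beta^{-1/4}} .$$

This quantity is *largest* at $\beta=1$. In a large market, the linear rule is thus the most expensive of these power laws at break-even. Both propositions are proved in Appendix D.

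## 5 Implications

**Competition.** Among affine rules with symmetric impact, Proposition 1 supplies a reason for efficiency of the kind sought in [2]: the efficient rule is the cheapest viable one. For $n\ge5$ this reason disappears once nonlinear rules are allowed. The construction in Theorem 2(a), with $t$ slightly above $\sqrt{G/L}$, gives a rival MM a strictly positive profit while lowering the NT's cost. This relies on commitment. It does not affect the usual argument for efficiency, in which market makers bid after seeing $y$.

**An observable bound.** In the Kyle equilibrium, the $d_i$ are the eigenvalues of the response matrix $R=\mathbb E[p\,y^\top]$. Theorem 3 therefore gives
$$\frac{L^\star}{L_K}\le\frac{2\sqrt{\operatorname{tr}(R^2)}}{\operatorname{tr}R}.$$

**Uniqueness of equilibrium.** The proof in [6] combines two inequalities: efficiency gives $L\le L_K$, and optimality of the IT together with break-even gives $L\ge L_K$. Theorem 2 shows that the second implication is false for $n\ge5$, even for manipulation-free rules close to Kyle's.

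## 6 Conclusion

With one asset, Kyle's price is both efficient and the cheapest viable price. The two properties separate at two assets for unrestricted rules, and at five assets for small manipulation-free perturbations. For bounded $\kappa$, the efficient linear price costs the noise trader a factor of order $\sqrt n$ more than the best manipulation-free rules.

We have not determined whether Kyle's rule can be globally optimal among all manipulation-free rules for $n=2$ or $3$. The sharp constant in Theorem 3, the need for the term $\log\kappa$, and the lowest cost under a bound on the price variance also remain open.

## References

[1] A. S. Kyle, Continuous auctions and insider trading, *Econometrica* 53 (1985).

[2] L. C. García del Molino, I. Mastromatteo, M. Benzaquen, J.-P. Bouchaud, The multivariate Kyle model: More is different, arXiv:1806.07791.

[3] J. Caballé, M. Krishnan, Imperfect competition in a multi-security market with risk neutrality, *Econometrica* 62 (1994).

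[4] J.-C. Rochet, J.-L. Vila, Insider trading without normality, *Rev. Econ. Stud.* 61 (1994).

[5] D. Kramkov, Y. Xu, An optimal transport problem with backward martingale constraints motivated by insider trading, arXiv:1906.03309.

[6] P. K. Monteiro, R. Tourky, The one-period Kyle model has one equilibrium, arXiv:2607.23585.

[7] D. Bernhardt, A. Boulatov, Strategic commitment by an informed speculator, working paper (2023).

[8] B. Biais, D. Martimort, J.-C. Rochet, Competing mechanisms in a common value environment, *Econometrica* 68 (2000).

[9] L. R. Glosten, Insider trading, liquidity, and the role of the monopolist specialist, *J. Business* 62 (1989).

[10] A. Subrahmanyam, A theory of trading in stock index futures, *Rev. Financ. Stud.* 4 (1991).

[11] M. O. Jackson, H. F. Sonnenschein, Overcoming incentive constraints by linking decisions, *Econometrica* 75 (2007).

[12] M. J. Curry, Z. Fan, D. C. Parkes, Optimal automated market makers: Differentiable economics and strong duality, arXiv:2402.09129.

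[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press (1970).

[14] J. Chen, H. Rubin, Bounds for the difference between median and mean of gamma and Poisson distributions, *Statist. Probab. Lett.* 4 (1986).

## A Unrestricted rules

### A.1 One asset

*Proof of Proposition 2.* The argument is that of [6, Prop. 6.1], where it is applied to equilibrium prices. We only observe that it needs neither efficiency nor monotonicity of $P$.

Rescale so that $d_1=1$. The first-order condition $v-\bar P(X)=X\bar P'(X)$ gives $\pi=X^2\ell$, and shows that $X=\pi'\ne0$ almost everywhere. As $\pi$ is convex, $w=\operatorname{sign}(\pi')\sqrt\pi$ is increasing, and $\ell=1/(4w'^2)$ almost everywhere.

For an increasing $w$, integration by parts gives $\mathbb E[vw]\ge\mathbb E w'$. By the Cauchy–Schwarz and Jensen inequalities,
$$G=\mathbb Ew^2\ge(\mathbb E[vw])^2\ge(\mathbb Ew')^2,\qquad L\ge\frac1{4(\mathbb Ew')^2}.$$
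A viable rule thus has $L^2\ge GL\ge1/4=L_K^2$.

Equality forces $G=1/2$ and $w=v/\sqrt2$. Then $\pi=v^2/2$ and $X=v$. Hence $\bar P(v)=v/2$, and $P(y)=y/2$ almost everywhere. ∎

### A.2 Several assets

*Proof of Theorem 1.* We keep the original coordinates. Since $n(n+1)/2>n$, there is an SPD matrix $Q$ such that $Q^{-1}\Omega$ is not diagonal. Let $S$ be the SPD solution of $SQS=\Sigma/4$. We seek a rule with
$$\bar P(x)=Sx+W(x),\qquad x\cdot W(x)=0,$$
where $W$ is a cubic polynomial. Gaussian averaging is a bijection on polynomials of degree at most three, so any such $\bar P$ comes from a polynomial rule.

The field $W$ does not enter the IT's payoff. Hence $X=\frac12S^{-1}v\sim\mathcal N(0,Q)$ and $G=\operatorname{tr}(SQ)$. Multiplying $Q$ by $s^2$ multiplies $G$ by $s$, so we may assume $G<\varepsilon$.

Let $T=\mathbb E[W(X)X^\top]=\mathbb E[\nabla W(X)]\,Q$. Gaussian integration by parts in $u$ gives
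$$\mathbb E[(p-v)y^\top]=S(\Omega-Q)+TM,\qquad M=I+Q^{-1}\Omega .\tag{4}$$

Every traceless $T$ can be obtained. Indeed, for a traceless matrix $A$ set
$$w(\xi)=|\xi|^2A\xi-(\xi^\top A\xi)\,\xi,\qquad W(x)=Q^{-1/2}w(Q^{-1/2}x).$$
Then $x\cdot W(x)=0$, and Wick's formula gives $T=Q^{-1/2}\big((n+1)A-A^\top\big)Q^{1/2}$. The map $A\mapsto T$ is a bijection on traceless matrices.

Finally, the $n+1$ linear forms $\operatorname{tr}T$ and $(TM)_{ii}$ on $n\times n$ matrices are independent. A linear relation would read $M\operatorname{diag}(c)+c_0I=0$. Since $M$ is invertible and not diagonal, this forces $c_0=0$ and $c=0$.

We can therefore choose a traceless $T$ for which the diagonal of (4) vanishes. Taking the trace gives $L=G<\varepsilon$. ∎

## B Small perturbations

### B.1 The second variation

Let $\eta$ be a polynomial of degree at most two plus a smooth compactly supported function, and let $P(y)=\frac12Dy+\varepsilon\nabla\eta(y)$. Put
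$$h(x)=\mathbb E\,\eta(x+u),\qquad g(x)=x\cdot\nabla h(x).$$
Both are polynomials of degree at most two plus Schwartz functions, so their derivatives of order two and higher are bounded.

For small $\varepsilon$, the map $P$ is the gradient of a convex function, and the IT's objective $x\cdot Dz-\frac12x\cdot Dx-\varepsilon g(x)$ is strongly concave. Its maximiser solves $X=z-\varepsilon D^{-1}\nabla g(X)$, so
$$X=z-\varepsilon D^{-1}\nabla g(z)+O\big(\varepsilon^2(1+|z|)\big).$$
With all functions evaluated at $z$, and up to errors $O(|\varepsilon|^3(1+|z|^2))$,
$$\pi=\tfrac12z\cdot Dz-\varepsilon g+\tfrac12\varepsilon^2\,\nabla g\cdot D^{-1}\nabla g,$$
$$\ell=\tfrac12\operatorname{tr}D+\varepsilon\Delta h-\varepsilon^2\,\nabla\Delta h\cdot D^{-1}\nabla g .$$

Let $N=x\cdot\nabla-\Delta$ be the Ornstein–Uhlenbeck operator, and let $f_i=\partial_ih$. Then $g=Nh+\Delta h$, $\mathbb E\,Nh=0$ and $\partial_ig=(N+1)f_i+\Delta f_i$. Taking expectations,
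$$L-G=2\varepsilon\,\mathbb E\Delta h+O(\varepsilon^2),\qquad G+L=2L_K+\varepsilon^2J(h)+O(\varepsilon^3),\tag{5}$$
where
$$J(h)=\sum_i\frac1{2d_i}\,\mathbb E\Big[\big((N+1)f_i\big)^2-(\Delta f_i)^2\Big].$$

**Lemma 2.** Let $\Theta_{jk}=x_j\partial_k-x_k\partial_j$. If $f$ is a polynomial plus a Schwartz function, then
$$\mathbb E\Big[\big((N+1)f\big)^2-(\Delta f)^2\Big]=\mathbb Ef^2+(4-n)\,\mathbb E|\nabla f|^2+\sum_{j<k}\mathbb E(\Theta_{jk}f)^2 .\tag{6}$$

*Proof.* Let $a_j=\partial_j$, with Gaussian adjoint $a_j^*=x_j-\partial_j$ and $[a_j,a_k^*]=\delta_{jk}$. Then $N=\sum_j a_j^*a_j$, and $\Theta_{jk}=a_j^*a_k-a_k^*a_j$ is skew-adjoint. The commutation relations give
$$\sum_{j<k}\Theta_{jk}^2=\sum_{j,k}\big(a_j^*a_ka_j^*a_k-a_j^*a_ka_k^*a_j\big)=(\Delta^*\Delta+N)-N(N+n-1).$$
Hence $(N+1)^2-\Delta^*\Delta=1+(4-n)N-\sum_{j<k}\Theta_{jk}^2$. Apply this to $f$, pair with $f$, and use $\mathbb E[fNf]=\mathbb E|\nabla f|^2$. ∎

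### B.2 The critical dimension

*Proof of Theorem 2.* (b) If $\eta$ is not constant, neither is $h$, so some $f_i$ is nonzero. For $n\le4$, (6) gives $J(h)>0$. If the rule is viable and $\varepsilon\ne0$ is small, then $L\ge(G+L)/2>L_K$.

(a) Let $h_0$ be a nonzero radial polynomial with $Nh_0=8h_0$, namely the Laguerre polynomial of degree four and parameter $n/2-1$ evaluated at $|x|^2/2$. Then $f_i=\partial_ih_0$ is $x_i$ times a radial function, and $Nf_i=7f_i$. Consequently
$$\mathbb E|\nabla f_i|^2=7\,\mathbb Ef_i^2,\qquad\sum_{j<k}\mathbb E(\Theta_{jk}f_i)^2=(n-1)\,\mathbb Ef_i^2 .$$
The right side of (6) equals $(28-6n)\,\mathbb Ef_i^2$ for each $i$. So $J(h_0)<0$ for $n\ge5$, whatever $D$ is.

Write $h_0(x)=\mathbb E\,\eta_0(x+u)$ with $\eta_0$ a radial polynomial. Set
$$\eta(y)=\eta_0(y)\,\phi(y/r)+s|y|^2,$$
where $\phi$ is a smooth radial cutoff equal to one near the origin. As $r\to\infty$ and $s\to0$, the derivatives of $h$ up to order three converge pointwise to those of $h_0$, with uniform polynomial bounds. Hence $J(h)\to J(h_0)$. Fix $r$ and $s$ such that $J(h)<0$ and $\mathbb E\Delta h\ne0$.

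Take $\varepsilon$ small, with the sign of $\mathbb E\Delta h$. By (5), $L>G$ and $\sqrt{GL}\le(G+L)/2<L_K$. Lemma 1, with $t=\sqrt{G/L}=1+O(\varepsilon)$, gives the manipulation-free break-even rule
$$P_t(y)=\tfrac t2Dy+\varepsilon\,\mathbb E\,\nabla\eta\big(ty+\sqrt{1-t^2}\,u\big),$$
of cost $\sqrt{GL}<L_K$. It is odd, and its difference from Kyle's rule has Lipschitz constant $O(|\varepsilon|)$. ∎

## C Proof of Theorem 3

### C.1 Upper bound

For $k\ge1$ let
$$P(y)=\frac{e^{-k/8}}{k\,(1+k)^{n/2+1}}\;y\,\exp\Big(\frac{k|y|^2}{2(1+k)}\Big).$$
This is the gradient of a convex function. A Gaussian integral gives
$$\bar P(x)=\frac xk\,\chi(|x|),\qquad\chi(\rho)=e^{k(\rho^2-1/4)/2}.$$
The function $x\cdot\bar P(x)$ is radial, strictly convex and superlinear. The IT therefore trades in the direction of $v$, and the size $\rho$ of her order satisfies
$$|v|=(\rho^3+2\rho/k)\,\chi(\rho).$$
At this order,
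$$\pi=(\rho^4+\rho^2/k)\,\chi(\rho),\qquad\ell=(\rho^2+n/k)\,\chi(\rho).$$

Fix $v\ne0$ and let $k\to\infty$. The equation for $\rho$ forces $\rho\to1/2$, and then $\chi(\rho)\to8|v|$. Hence $\pi\to|v|/2$ and $\ell\to2|v|$.

To pass to expectations, note that either $\rho\le1/2$ and $\chi(\rho)\le1$, or else $\rho\le|v|^{1/3}$ and $\chi(\rho)\le8|v|$. So $\pi$ and $\ell$ are bounded by a polynomial in $|v|$ that does not depend on $k$. By dominated convergence,
$$G\to\tfrac12\mathbb E|v|,\qquad L\to2\,\mathbb E|v| .$$
The rule is viable for large $k$, and Lemma 1 gives $L^\star\le\mathbb E|v|$. In the original coordinates $|v|^2$ is $v^\top\Omega v$. The last inequality of the theorem is Jensen's. ∎

### C.2 Lower bound

The idea is that a small cost forces the expected price to track $v$. Convexity of $\Psi$ then forces the IT's order to be strongly correlated with $v$, which in turn forces a large profit.

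Take a viable manipulation-free rule, so that $G\le L$. We may assume $L\le L_K$. Regard $X,q,\pi,\ell$ as functions of $z$. Put
$$m=n+2,\qquad B=\{|z|^2\le m\}.$$
Write $\mathbb E[\,\cdot\,;B]$ for the expectation restricted to $B$, and $\mathbb E_B$ for the conditional expectation. The order $X$ is bounded on $B$, since it is a subgradient of a finite convex function.

The median of a chi-square variable is below its mean [14]. Hence
$$\mathbb P(B)\ge\tfrac12,\qquad\mathbb E[z_i^2;B]=\mathbb P(\chi^2_m\le m)\ge\tfrac12 .$$

**Step 1: the price tracks $v$.** By (3), $\mathbb E|v-q|\le\sqrt{GL}\le L$. Since $v=Dz$ and $\mathbb E_Bv=0$, we get
$$\mathbb E[q\cdot z;B]\ge L_K-\sqrt m\,L,\qquad|\mathbb E_Bq|\le2L .\tag{7}$$

**Step 2: the order is controlled by the profit.** Convexity and nonnegativity of $\pi$ give
$$X(z)\cdot D(z'-z)\le\pi(z')\qquad\text{for all } z'.$$
Let $\varphi$ be the standard Gaussian density.

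First take $z'=(1+\delta)z$ with $\delta=1/(2\sqrt m)$. For $z\in B$,
$$(1+\delta)^{-n}\frac{\varphi(z)}{\varphi(z')}\le(1+\delta)^{-n}e^{m(\delta+\delta^2/2)}\le(1+\delta)^2e^{m\delta^2}\le\tfrac52,$$
where we used $\log(1+\delta)\ge\delta-\delta^2/2$ and $m\ge3$. Changing variables gives $\delta\,\mathbb E[v\cdot X;B]\le\frac52G$. Since $q\cdot X=v\cdot X-\pi\le v\cdot X$,
$$\mathbb E_B[q\cdot X]\le10\sqrt m\,L .\tag{8}$$

Next take $z'=z+e/\sqrt m$ with $e$ a unit vector. On $B$ we have $\varphi(z)/\varphi(z')\le e^{7/6}<\frac72$, so $\mathbb E[e\cdot DX;B]\le\frac72\sqrt m\,G$. Hence $\bar x=\mathbb E_BX$ satisfies
$$|\bar x|\le7\sqrt m\,L/d_{\min}.\tag{9}$$

**Step 3: a coupling.** Let $\tilde z$ have the law of $z$ conditioned on $B$, with $z,\tilde z,u$ independent. Set $\zeta=z$ on $B$, and $\zeta=\tilde z$ otherwise. Then $\zeta$ has the law of $\tilde z$. Because $\mathbb E[z;B^c]=0$, we also have
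$$\mathbb E[q(\zeta)\cdot z]=\mathbb E[q\cdot z;B].$$

Let $Y=X(\zeta)+u$ and $0<t\le1$. Since $P(Y)\in\partial\Psi(Y)$,
$$\Psi(t\bar x+z)\ge\Psi(Y)+P(Y)\cdot\big(t\bar x+z-X(\zeta)-u\big).$$
Average over $u$ first, and then over the other variables. As $z$ has the same law as $u$, the left side has mean $\psi(t\bar x)$, and we obtain
$$\psi(t\bar x)\ge\mathbb E_B\psi(X)+t\,\bar x\cdot\mathbb E_Bq+\mathbb E[q\cdot z;B]-\mathbb E_B[q\cdot X]-\mathbb E_B\ell .\tag{10}$$

By definition of $\pi$ and Jensen's inequality, $x\cdot\nabla\psi(x)\ge-\pi(0)\ge-G$ for all $x$. Integrating along the ray through $\bar x$, and using convexity of $\psi$,
$$\psi(t\bar x)\le\psi(\bar x)+G\log(1/t)\le\mathbb E_B\psi(X)+L\log(1/t).\tag{11}$$

**Step 4: conclusion.** Since $\ell\ge0$, we have $\mathbb E_B\ell\le2L$. Combining (7)–(11),
$$L_K\le L\Big(11\sqrt m+2+14\sqrt m\,\frac{tL}{d_{\min}}+\log\frac1t\Big).$$
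Now $L\le L_K\le nd_{\max}/2$. The choice $t=1/(7n\kappa)$ therefore gives
$$L_K\le L\big(12\sqrt m+2+\log(7n)+\log\kappa\big).$$
Finally, $2+\log(7n)\le2+2\sqrt n\le3\sqrt m$, which proves the bound. ∎

## D Identical assets

### D.1 Isotropic rules

*Proof of Proposition 3.* The rules of Appendix C.1 and their dilations are isotropic. For $n\ge4$ they undercut Kyle's rule for large $k$, because $\mathbb E|z|<\sqrt n\le n/2$.

Let $n\le3$. An isotropic manipulation-free rule has $\bar P(x)=b(|x|)\,x/|x|$, with $b\ge0$ and $b(\rho)=O(\rho)$ near zero. The profit depends only on $r=|v|$. It is positive for $r>0$, and at least a constant times $r^2$ for small $r$.

For almost every $r$, the order has size $\rho=\pi'(r)>0$, and
$$\pi=\rho\,(r-b(\rho))=\rho^2b'(\rho).$$
Put $s=r\rho/\pi$. Then $s\ge1$ because $b\ge0$, and
$$\ell=b'(\rho)+(n-1)\frac{b(\rho)}\rho=\frac{r^2}\pi\Big(\frac{n-1}s-\frac{n-2}{s^2}\Big).$$
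For $s\ge1$ and $n\le3$,
$$\frac{n-1}s-\frac{n-2}{s^2}-\frac{n+2-s}4=\frac{(s-2)^2(s-n+2)}{4s^2}\ge0 .$$
It follows that $\ell\ge\frac14r^{1-n}(r^{n+2}/\pi)'$.

Integrate by parts against $r^{n-1}e^{-r^2/2}$ on compact subintervals of $(0,\infty)$. The lower boundary term tends to zero, and the upper one is nonnegative. This gives $L\ge\frac14\mathbb E[r^4/\pi]$. By the Cauchy–Schwarz inequality, a viable rule has
$$L^2\ge GL\ge\tfrac14(\mathbb Er^2)^2=L_K^2 .\qquad∎$$

### D.2 Power laws

*Proof of Proposition 4.* The rule is the gradient of a positive multiple of $|y|^{\beta+1}$, so it is manipulation-free. Put $\rho=|x|/\sqrt n$, $r=|v|/\sqrt n$ and $Y=\rho e_1+u/\sqrt n$. The IT trades in the direction of $v$ and maximises $n\rho\,(r-f_n(\rho))$, where
$$f_n(\rho)=c\,\mathbb E\big[|Y|^{\beta-1}Y_1\big].$$
The NT's loss is $\ell=\mathbb E\operatorname{div}P(x+u)=c\,(n+\beta-1)\,\mathbb E|Y|^{\beta-1}$.

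The positive moments of $|u|/\sqrt n$ are bounded in $n$, and $\mathbb E|Y|^{-2}\le n/(n-2)$ for $n\ge3$. By the law of large numbers, locally uniformly in $\rho$,
$$f_n(\rho)\to\rho\lambda(\rho),\qquad\ell/n\to\lambda(\rho),\qquad\text{where }\lambda(\rho)=c\,(1+\rho^2)^{(\beta-1)/2}.$$
Also $f_n(\rho)/\rho^\beta\to c$ as $\rho\to\infty$, uniformly in $n$. An optimal $\rho$ therefore exists. Since it has $f_n(\rho)\le r$, it is at most a constant times $1+r^{1/\beta}$. Hence $\pi/n$ and $\ell/n$ are uniformly integrable.

For $\beta\ge1/5$,
$$(\rho^2\lambda)''=c\,(1+\rho^2)^{(\beta-5)/2}\big[2+(5\beta-1)\rho^2+\beta(\beta+1)\rho^4\big]>0 .$$
As $r\to1$ in probability, the optimal size converges in probability to the unique maximiser of $\rho-\rho^2\lambda(\rho)$. This maximiser is characterised by
$$\rho\lambda\,(1+\alpha)=1,\qquad\alpha=\frac{1+\beta\rho^2}{1+\rho^2}.$$
Consequently $L/n\to\lambda$ and $G/n\to\alpha\rho^2\lambda$.

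Every $\rho>0$ arises from some $c>0$, and $\alpha\rho^2<1$ exactly when $\rho<\beta^{-1/4}$. At $\rho=\beta^{-1/4}$ we have $\alpha=\sqrt\beta$, and both limits equal $\beta^{1/4}/(1+\sqrt\beta)$. Choosing $c$ so that $\rho$ is slightly below $\beta^{-1/4}$ completes the proof. ∎
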